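# Network Recovery Under Full Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain graphs describe causal systems in which units influence one another. Bhattacharya, Malinsky and Shpitser showed that the ties in such a graph can be selected consistently from many independent blocks of fixed size. We show that blocks are unnecessary. Suppose the candidate ties are partitioned in an arbitrary known way into $K$ classes that share a coefficient, and that each true class has at least $n$ members and strength at least $\alpha$. If degrees and total interaction strengths are bounded, the graph can be recovered exactly from **one realization of one network** once $n\gtrsim\alpha^{-2}\log K$. This order is optimal. The result allows interactions of any fixed order and needs no faithfulness, weak dependence or incoherence condition. For discrete data the algorithm runs in polynomial time.

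## 1 INTRODUCTION

Estimators of causal effects on networks, such as auto-g-computation [17], take the dependence structure as input. Bhattacharya, Malinsky and Shpitser [2] proposed learning this structure first. Their main theorem states that a greedy pseudolikelihood search is consistent for faithful exponential family chain graphs. It requires a growing number of independent, identically distributed blocks of fixed size. They left open the case of *full interference*, in which the population does not split into independent blocks.

With independent samples, undirected graphical models can be learned from a number of samples logarithmic in the dimension [5, 10, 19]. These methods study each variable separately across its replicates. Less is known for a single sample. Csiszár and Talata [7] select the neighborhood of a translation invariant lattice field. Wu and Bhattacharya [20] test the type of dependence along a known network, and Mukherjee et al. [12] estimate sparse covariate effects on one. Stewart and Schweinberger [16] obtain entrywise error bounds, which depend on a measure of long-range dependence and on the $\ell_\infty$ conditioning of the information matrix.

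The closest result is that of Dagan et al. [8, Corollary 3], which also allows strong dependence. It concerns an Ising model on $|V|$ variables whose interaction matrix combines $s$ out of $K$ known matrices. They obtain squared Frobenius error $O(s\log(K|V|))$. Omitting a class of $n$ ties of strength $\alpha$ costs only about $n\alpha^2$ in this loss, so the bound certifies recovery only when $n\alpha^2\gtrsim s\log(K|V|)$. If classes of size $n$ cover a network of bounded degree, then $s\asymp|V|/n$, and one needs $n\gtrsim\sqrt{|V|}$.

For bounded degrees and disjoint classes, we reduce this requirement to $n\gtrsim\log|V|$, whatever the number of true classes. We also allow directed edges and higher-order interactions. Relative to [2], we remove independent blocks, fixed dimension and faithfulness, and we give a finite-sample guarantee of optimal order. We use a different search procedure from theirs, and we require bounded sufficient statistics. All finite alphabets are covered, but Gaussian variables are not.

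## 2 MOTIVATING EXAMPLE AND BACKGROUND ASSUMPTIONS

Consider a vaccination campaign in a single city. We record covariates, a treatment and an outcome once for each resident. Administrative records assign a label to each pair of residents, describing for example their occupations and their relative positions in a workplace. We assume that pairs with the same label interact in the same way, but we do not know which labels carry an interaction. Fine labels make this assumption more credible, so we want each label to cover as few pairs as possible.

The difficulty is that different copies of a tie can have entirely different surroundings. To estimate one coefficient we must adjust for the coefficients next to each of its copies. Those depend in turn on their own neighbors, and so on across the city. There need not be two residents with the same conditional distribution.

We retain two structural assumptions of [2]. *Causal ordering* says that covariates precede treatments, which precede outcomes. *Tier symmetry* says that edges within one of these tiers are undirected. Coefficients are shared as in colored graphical models [9]. The total interaction strength at each variable may be any constant, so long-range dependence and phase transitions are allowed.

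## 3 PRELIMINARIES

### 3.1 Chain Graph Models

Let $V$ index all variables of all units, divided into tiers $V_1,\dots,V_T$. Each $X_v$ has a reference probability measure $\mu_v$ and at most $M$ *features* $\chi_a(X_v)$. These are bounded in absolute value by $b\ge1$, and they are orthonormal with mean zero under $\mu_v$. For a binary variable coded as $\pm1$, we take $\mu_v$ uniform and use the single feature $X_v$.

A *term* $e$ is a set of at most $r$ features of distinct variables. Write $S(e)$ for these variables and $f_e=\prod_{a\in e}\chi_a$. For nonempty $e$, let $t(e)$ be the last tier it involves, let $e^+$ be its part in that tier, and let $e^-=e\setminus e^+$. Two terms *meet*, written $e\sim e'$, if they share a variable.

Given a set $\mathcal E$ of nonempty candidate terms, the model has densities

$$
p_\theta(x_{V_t}\mid x_{V_{<t}})\propto\exp\Big(\sum_{e\in\mathcal E:\,t(e)=t}\theta_ef_e(x)\Big),\qquad t=1,\dots,T, \tag{1}
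$$

with respect to the reference measures. We observe one draw $X$ from $p_{\theta^*}$. For $P\subseteq V_t$, we write $p_\theta(X_P\mid\cdot)$ for the conditional density given $X_{V_{\le t}\setminus P}$. It involves only terms that contain a variable of $P$.

Each term with $\theta^*_e\ne0$ joins the variables of $e^+$ by undirected edges and sends arrows to them from the variables of $e^-$. The distribution is Markov to the resulting chain graph [11].

This is the smallest such graph that obeys causal ordering and tier symmetry. Indeed, suppose another one has no edge between $u\in V_{\le t}$ and $v\in V_t$. Then the logarithm of (1) is a function free of $x_u$ plus a function free of $x_v$. By orthogonality, every coefficient in (1) involving both variables vanishes. Thus recovering the nonzero coefficients recovers the faithful graph whenever one exists.

### 3.2 Tie Classes

The *profile* of $e$ is $(|S(e)\cap V_T|,\dots,|S(e)\cap V_1|)$. Number the nonzero profiles $1,\dots,q$ in increasing lexicographic order, and call the number of the profile of $e$ its *level* $\ell(e)$.

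The candidates are partitioned into $K$ known *classes*, each containing terms of one level. A vector in $\mathbb R^{\mathcal E}$ is *tied* if it is constant on classes, and we assume that $\theta^*$ is tied. Norms are always taken over terms, so a tied vector has $\|u\|_2^2=\sum_c|c|u_c^2$. We write $u_{[k]}$, $u_{>k}$ and $u_B$ for the restrictions of $u$ to level $k$, to higher levels, and to a set of terms $B$. The *width* of $u$ is $\max_v\sum_{e:\,v\in S(e)}|u_e|$.

A known set $\mathcal C_0$ of classes, such as the within-unit terms, is always included. A class and its terms are *true* if the class lies in $\mathcal C_0$ or has a nonzero coefficient, and *false* otherwise. For known $d\ge2$, $\lambda\ge1$ and $0<\alpha\le1$, we assume:

- **(A1)** Every variable lies in at most $d$ true terms, and $\theta^*$ has width at most $\lambda$.
- **(A2)** Every true class outside $\mathcal C_0$ has $|\theta_c^*|\ge\alpha$.
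- **(A3)** Every true class has at least $n$ terms.

We discard in advance any class with fewer than $n$ terms, or with more than $d$ terms at one variable, since it cannot be true. The total number of candidates at a variable is unrestricted. Let $\mathcal H$ be the space of tied vectors supported on true terms.

### 3.3 Conventions

Fix $\delta\in(0,1)$ and put

$$\varepsilon=\sqrt{\log(2K/\delta)/n}.$$

A *constant* $C$ is a quantity at most $(de^\lambda)^\kappa$, where $\kappa$ depends only on $r,T,M,b$. Its value may change between occurrences. Throughout, $\varepsilon\le1/C$ for a sufficiently large constant.

"With high probability" means outside an event of probability $\delta/C'$, where the constant $C'$ can be prescribed at the cost of enlarging $C$. We use only a constant number of such statements, so all of them hold together with probability at least $1-\delta$.

## 4 MODEL SELECTION FROM A SINGLE NETWORK

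Our procedure alternates two steps. A penalized fit reduces the large errors in the current estimate, but may spread smaller errors over other classes. A local correction then removes those errors to first order. Each round halves a truncated measure of the total error, so logarithmically many rounds make every class accurate. Proofs are given in the Supplement.

### 4.1 The Pseudolikelihood

Let $\mathcal L(\theta)=-\sum_v\log p_\theta(X_v\mid\cdot)$ be the negative log-pseudolikelihood [1]. Its curvature is governed by

$$
Q(u)=\sum_a h_a(u)^2,\qquad h_a(u)=\sum_{e:\,a\in e^+}u_ef_{e\setminus\{a\}}(X).
$$

Many weak interactions can imitate a main effect. We therefore bound the curvature one level at a time.

**Lemma 1.** *With high probability, the following hold for all levels $k$ and all tied $u$ of width at most $4\lambda$.*

*(i) $|\nabla\mathcal L(\theta^*)\cdot u|\le C\varepsilon\|u\|_1$.*

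*(ii) If $B$ is a union of true classes of level $k$, then*
$$\|u_B\|_1\le C\big(\sqrt{|B|Q(u)}+\|u_{>k}\|_1+\varepsilon|B|+\varepsilon\|u\|_1\big).$$

*(iii) If $u_{>k}=0$, then $\|u_{[k]}\|_2^2\le C(Q(u)+\varepsilon\|u\|_1)$.*

### 4.2 A Local Correction

Define $\rho_e$ for any term, and $H_e$ for any candidate, by

$$
\rho_e(\theta)=\frac{f_e(X)}{\prod_tp_\theta(X_{S(e)\cap V_t}\mid\cdot)},\qquad
H_e(\theta)=\sum_{\substack{e'\in\mathcal E:\ e'^+=e^+\\ \ell(e')\le\ell(e)}}\theta_{e'}f_{e'^-}(X).
$$

Factors indexed by the empty set equal one. Let $[z]$ denote $z$ clipped to $[-\Lambda,\Lambda]$, where $\Lambda=b^r\exp(6rb^r\lambda)$. Set

$$
g_e(\theta)=[\rho_{e^-}(\theta)]\big([\rho_{e^+}(\theta)]+[H_e(\theta)]\big),\qquad
\Phi_c(\theta)=\frac1{|c|}\sum_{e\in c}g_e(\theta).
$$

The value $\Phi_c(\theta)$ is a corrected estimate of $\theta^*_c$. Its form draws on interaction screening [19], augmented inverse probability weighting [14] and the debiased lasso [21]. Let $\bar\Phi(\theta)\in\mathcal H$ be the restriction of $\Phi(\theta)$ to true classes.

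**Lemma 2.** *With high probability there is $\theta^\circ\in\mathcal H$ with $\bar\Phi(\theta^\circ)=\theta^\circ$ and $\|\theta^\circ-\theta^*\|_\infty\le C\varepsilon$. The derivative $J:\mathcal H\to\mathcal H$ of $\bar\Phi$ at $\theta^\circ$ satisfies $\|J\|_2\le C$ and $\|J^q\|_2\le C\varepsilon$.*

### 4.3 Corrected Network Search

Let $\operatorname{trim}(u)$ retain $u_e$ only if it is among the $d$ largest entries in absolute value at every variable of $e$. Equal values are ranked in a fixed order. The algorithms have tuning parameters $\beta$ and $\eta$.

**Algorithm 1: PRUNE$(\theta)$**

1. Set $\tilde\theta=0$.
2. For $k=q,\dots,1$:
   - Among tied $\vartheta$ with $\vartheta_{>k}=0$ and width at most $2\lambda$, minimize, to within $\eta^2$,
   $$\mathcal L\big(\vartheta+\operatorname{trim}(\tilde\theta_{>k})\big)+\eta\sum_{j\le k}\beta^j\|(\vartheta-\theta)_{[j]}\|_1.$$
   - *Keep* each class $c$ of level $k$ with $c\in\mathcal C_0$ or $|\vartheta_c|>\alpha/2$, and set $\tilde\theta_c=\vartheta_c$ for it.
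3. Return $\tilde\theta$ and the kept classes.

**Algorithm 2: CORRECT$(\tilde\theta)$**

1. Let $I_c=[\tilde\theta_c-\alpha/2,\tilde\theta_c+\alpha/2]$ for kept classes, and $I_c=\{0\}$ otherwise. Set $\theta=\tilde\theta$.
2. Repeat $q$ times: simultaneously replace every $\theta_c$ by the point of $I_c$ nearest to $\Phi_c(\theta)$.
3. Return $\theta$.

**Algorithm 3: CORRECTED NETWORK SEARCH**

1. Set $\theta=0$.
2. Repeat $\lceil\log_2(1+d|V|)\rceil$ times: $\theta\leftarrow$ CORRECT(PRUNE$(\theta)$).
3. Return $\hat\theta=$ PRUNE$(\theta)$ and its kept classes.

The search solves $O(q\log(d|V|))$ convex programs and evaluates conditional densities of at most $r$ variables. For alphabets of bounded size, under the condition of Theorem 1, it runs in time polynomial in $|V|+|\mathcal E|$.

### 4.4 Consistency of Network Search

We measure progress by

$$
\Psi(\theta)=\eta^2+\sum_{e\text{ true}}\min\{(\theta_e-\theta^\circ_e)^2,\eta^2\}+\eta\sum_{e\text{ false}}|\theta_e|.
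$$

The next two lemmas are deterministic. They assume the conclusions of Lemmas 1 and 2, and that

$$
\max\{\varepsilon,\|\theta^\circ-\theta^*\|_\infty\}\le\eta\le\alpha/(4d). \tag{2}
$$

Their constants do not depend on $\eta$ or $\alpha$.

**Lemma 3.** *For a suitable constant $\beta$ and every tied $\theta$, the output $\tilde\theta$ of PRUNE$(\theta)$ satisfies $\|\tilde\theta-\theta^\circ\|_2^2\le C\Psi(\theta)$.*

**Lemma 4.** *For every output $\tilde\theta$ of PRUNE,*
$$\Psi(\mathrm{CORRECT}(\tilde\theta))\le\eta^2+C(\eta/\alpha)\|\tilde\theta-\theta^\circ\|_2^2.$$

**Theorem 1.** *There are constants $\beta,C_0,C_*$, each of the form $(de^\lambda)^{O_{r,T,M,b}(1)}$, with the following property. Suppose that (A1)–(A3) hold and*

$$n\ge C_*\,\alpha^{-2}\log(2K/\delta).$$

*Run CORRECTED NETWORK SEARCH with $\eta=\alpha/C_0$ on one draw from (1). With probability at least $1-\delta$, it keeps exactly the true classes, and*

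$$\|\hat\theta-\theta^*\|_\infty\le\sqrt{C_*\log(2K/\delta)/n}.$$

**Corollary 1.1 (full interference).** *Under (A1) and (A2), a single network is recovered with probability at least $1-1/|V|$ if each true class has at least $C\alpha^{-2}\log|V|$ members, wherever they lie.*

**Corollary 1.2 (partial interference).** *Under (A1) and (A2), $C\alpha^{-2}\log(2m/\delta)$ independent, identically distributed blocks of $m$ variables suffice. For fixed $m$ and finite alphabets, the search can be tuned to be consistent for every positive distribution, without faithfulness or known parameter bounds.*

A standard Fano argument, as in [15], shows that the dependence on $K$ and $\alpha$ is optimal.

**Theorem 2.** *For all $n$, $K\ge2$ and $\alpha\in(0,1]$, there is a family of binary pairwise models satisfying (A1)–(A3), with $d=2$ and $\lambda=1$, on which every selection procedure has worst-case error probability at least $1-(n\alpha^2/2+\log2)/\log K$.*

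## 5 CONCLUSION

Logarithmically many copies of each tie suffice to recover a chain graph from one network, and in general this many are necessary. On the recovery event, any causal effect estimator that uses the selected graph agrees with the one that uses the true graph.

The partition into classes must be known. Our constants are not optimized, and we have not studied empirical performance. Unbounded sufficient statistics and latent confounding remain open, as does the behavior of the greedy search of [2] in this regime.

# Supplementary Material

## CONCENTRATION OF LOCAL SUMS

Let $N(R)$ consist of the variables in $R$ and those sharing a true term with them. Then $|N(R)|\le C|R|$, and every term meets at most $rd$ true terms. We abbreviate $\rho_e(\theta^*)$ to $\rho_e$. It is bounded by $C$ and depends only on variables in $N(S(e))$.

For $P\subseteq V_t$, let $E_P$ denote expectation given $X_{V_{\le t}\setminus P}$. A function $\xi$ is *centered at $P$* if it depends only on $X_{V_{\le t}}$ and $E_P\xi=0$. A function is *noise at $R$* if it is a sum of at most $C$ functions, each bounded by $C$, depending only on $N(R)$, and centered at a subset of $R$.

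The first lemma is Chatterjee's exchangeable pairs argument [6].

**Lemma 5.** *Let $F$ be a function of $X_{V_{\le t}}$ with $|F-\sum_j\xi_j|\le z_0$, where $\xi_j$ is centered at $P_j\subseteq V_t$ and $|\xi_j|\le a_j$. Suppose that changing $X_{P_j}$ changes $F$ by at most $b_j$. Then, with $\sigma^2=\sum_ja_jb_j$,*
$$\Pr(|F|>z_0+z)\le2\exp(-z^2/2\sigma^2).$$

*Proof.* Let $m(s)=Ee^{sF}$ for $s>0$. Resample $X_{P_j}$ from its conditional law, and mark the new values with primes. Exchangeability and centering give

$$E[\xi_je^{sF}]=\tfrac12E[(\xi_j-\xi_j')(e^{sF}-e^{sF'})]\le sa_jb_jm(s).$$

Hence $m'(s)\le(z_0+s\sigma^2)m(s)$. Integrate and apply Markov's inequality, then do the same for $-F$. ∎

**Lemma 6.** *(i) Fix functions $\xi_e$ that are noise at $S(e)$. With high probability, $|\sum_{e\in c}\xi_e|\le C\varepsilon|c|$ for every class $c$.*

*(ii) Fix functions $\xi_{ee'}$, for $e\sim e'$, that are noise at $S(e)\cup S(e')$. With high probability, all tied $w,u$ of width at most a given constant satisfy*
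$$\Big|\sum_{e\sim e'}w_eu_{e'}\xi_{ee'}\Big|\le C\varepsilon(\|w\|_1+\|u\|_1).$$

*Proof.* We treat the summands centered in each tier separately.

(i) Changing $r$ variables affects at most $C$ summands of a class. Apply Lemma 5 with $\sigma^2\le C|c|$ and take a union bound.

(ii) First take tied vectors $W,W'$ with entries in $\{0,\pm1\}$. Let $D_v=\sum_{e:v\in S(e)}(|W_e|+|W'_e|)$. Let $Z_v$ count the meeting pairs with $W_eW'_{e'}\ne0$ and $v\in S(e)\cup S(e')$. Lemma 5 applies with

$$\sigma^2\le C\sum_v\sum_{y\in N(\{v\})}Z_vZ_y\le C\sum_vZ_v^2.$$

With $e$ ranging over the supports of $W$ and $W'$, we have $Z_v\le2\sum_{e:v\in S(e)}\sum_{y\in S(e)}D_y$. Cauchy–Schwarz gives

$$\sum_vZ_v^2\le C\sum_e\sum_{v,y\in S(e)}D_vD_y^2\le C\sum_e\sum_{y\in S(e)}D_y^3\le C\sum_yD_y^4.$$

At most $(4K)^j$ pairs $(W,W')$ have $j$ nonzero class coordinates in total, and $j\le(\|W\|_1+\|W'\|_1)/n$. By a union bound, with high probability all such pairs satisfy

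$$
\Big|\sum_{e\sim e'}W_eW'_{e'}\xi_{ee'}\Big|\le C\varepsilon\Big(\sum_vD_v^4\Big)^{1/2}(\|W\|_1+\|W'\|_1)^{1/2}. \tag{3}
$$

Fix such an $X$, and rescale $w,u$ to have width at most one. We use Maurey's random rounding [13]. Independently for each class, set $W_c=\operatorname{sign}(w_c)$ with probability $|w_c|$, and $W_c=0$ otherwise. Round $u$ to $W'$ in the same way, independently of $W$.

Now $D_v$ is a sum of independent variables in $[0,d]$, and its mean is at most two. Therefore $ED_v^4\le CED_v$. Also $\sum_vED_v\le r(\|w\|_1+\|u\|_1)$. Average (3) over the rounding and apply Cauchy–Schwarz. ∎

**Lemma 7.** *If the profile of $e'$ is lexicographically at most that of $e$, then $\rho_ef_{e'}-1\{e=e'\}$ is noise at $S(e)\cup S(e')$, with all centering sets contained in $S(e)$.*

*Proof.* Write $e^s$ and $e^{\le s}$ for the parts of $e$ in the indicated tiers. Put $Z_s=\rho_{e^{\le s}}f_{e'^{\le s}}$, so that $Z_0=1$. For $P=S(e^s)$, the inverse density cancels, and

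$$E_PZ_s=Z_{s-1}\int f_{e^s}f_{e'^s}\,d\mu_P.$$

If $e^s=e'^s$, the integral is one, so $Z_s-Z_{s-1}$ is centered. If $e\ne e'$, let $s$ be the last tier in which they differ. Then $|e'^s|\le|e^s|$, so some feature of $e^s$ is absent from $e'^s$. The integral is zero, and $Z_s$ is centered. Telescope downward from $Z_T$. ∎

## REGULARITY OF THE CORRECTION

Put $|x|_e=\sum_{e'\sim e}|x_{e'}|$. The log densities in $g_e$ depend only on coefficients of terms meeting $e$, and they vanish at $\theta=0$. Their first partial derivatives are bounded by $2b^r$ and their second by $b^{2r}$. Each coefficient enters at most one of them.

It follows that the three clipped quantities in $g_e$ are bounded and Lipschitz for $|\cdot|_e$. When $|\theta|_e\le3r\lambda$, clipping is inactive and the first two derivatives of $g_e$ are bounded by $C$. Thus, for all $x$,

$$|g_e(\theta+x)-g_e(\theta)|\le C|x|_e\quad\text{for all }\theta, \tag{4}$$

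$$|g_e(\theta+x)-g_e(\theta)-\nabla g_e(\theta)\cdot x|\le C|x|_e^2\quad\text{if }\theta\text{ has width at most }2\lambda. \tag{5}$$

For (5), use Taylor's theorem when $|x|_e\le\lambda$, and use (4) otherwise.

Call an operator on $\mathcal H$ *local* if it has the form $(Ax)_c=|c|^{-1}\sum_{e\in c}\sum_{e'\sim e}A_{ee'}x_{e'}$. Averaging within classes contracts every $\ell_p$ norm. Hence the $\ell_2$ and $\ell_\infty$ operator norms of $A$ are at most $rd\max|A_{ee'}|$.

## PROOFS

### Proof of Lemma 1

Write $v(a)$ for the variable of feature $a$. Then

$$\partial_e\mathcal L(\theta^*)=\sum_{a\in e^+}(E_{\{v(a)\}}\chi_a-\chi_a)f_{e\setminus\{a\}}$$

is noise at $S(e)$. Lemma 6(i) gives (i).

For each candidate $e$ of level $k$, fix $a(e)\in e^+$ and put $\hat e=e\setminus\{a(e)\}$. Let $w$ be tied, supported on level $k$, and of width at most $\max(d,4\lambda)$. Define $Z_a=\sum_{e:a(e)=a}w_e\rho_{\hat e}$.

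Expand $\sum_aZ_ah_a(u)$ over pairs $(e,e')$. Lemmas 7 and 6(ii) apply to the pairs with $\ell(e')\le k$. The other pairs contribute at most $C\|u_{>k}\|_1$, by the width bound on $w$. Cauchy–Schwarz therefore gives

$$
w\cdot u\le\|Z\|_2\sqrt{Q(u)}+C\|u_{>k}\|_1+C\varepsilon(\|w\|_1+\|u\|_1). \tag{6}
$$

We next show that

$$\|Z\|_2^2\le C\|w\|_2^2+C\varepsilon\|w\|_1. \tag{7}$$

For $0\le s\le T$, group the candidates of level $k$ by $(a(e),\hat e^{>s})$, and set

$$Y_s=\sum_{\text{groups}}\Big(\sum_{e\in\text{group}}w_e\rho_{\hat e^{\le s}}\Big)^2.$$

Then $Y_0=\|w\|_2^2$ and $Y_T=\|Z\|_2^2$. Within a group, collect the terms with the same part $o=\hat e^s$. The inner sum becomes $\sum_o\rho_oz_o$, where $\sum_{\text{groups}}\sum_oz_o^2=Y_{s-1}$.

Call $o,o'$ *close* if $S(o)\subseteq N(S(o'))$ and $S(o')\subseteq N(S(o))$. Each $o$ has at most $C$ close partners, so close pairs contribute at most $CY_{s-1}$ to $Y_s$.

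For any other pair we may assume that some $v\in S(o)$ lies outside $N(S(o'))$. Neither $\rho_{o'}$ nor any factor from an earlier tier depends on $X_v$. Also $E_{\{v\}}\rho_o=0$, because $p_{\theta^*}(X_{S(o)}\mid\cdot)$ is $p_{\theta^*}(X_v\mid\cdot)$ times a function free of $X_v$. So the corresponding products $\rho_{\hat e^{\le s}}\rho_{\hat e'^{\le s}}$ are centered at $\{v\}$. The terms $e,e'$ meet, since $a(e)=a(e')$. Lemma 6(ii) now gives $Y_s\le CY_{s-1}+C\varepsilon\|w\|_1$, which proves (7).

For (ii), take $w=\operatorname{sign}(u_B)$ in (6) and (7). For (iii), take $w=u_{[k]}$ and use the arithmetic–geometric mean inequality. ∎

### Proof of Lemma 2

**Step 1: expansion at the truth.** For true $e$,

$$
g_e(\theta^*)-\theta_e^*=\rho_e+\sum_{e'^+=e^+,\ \ell(e')\le\ell(e)}\theta^*_{e'}\big(\rho_{e^-}f_{e'^-}-1\{e^-=e'^-\}\big).
$$

Only true $e'$ contribute, and their variables lie in $N(S(e))$. By Lemma 7 the expression is noise at $S(e)$. Hence $\gamma=\bar\Phi(\theta^*)-\theta^*$ satisfies $\|\gamma\|_\infty\le C_1\varepsilon$ with high probability.

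Split the derivative of $\bar\Phi$ on $\mathcal H$ at $\theta^*$ into local operators $U+\Xi$. Here $\Xi$ contains the entries with $t(e')=t(e)$ and $\ell(e')\le\ell(e)$.

Entries with $t(e')>t(e)$ vanish. Thus a nonzero entry of $U$ has $t(e')<t(e)$, or has $t(e')=t(e)$ and $\ell(e')>\ell(e)$. This relation is a strict order on the $q$ levels, so $U^q=0$. For every $X$, both operator norms of $(I-U)^{-1}$ are therefore at most a constant $C_2$.

With $P=S(e^+)$, the entries of $\Xi$ are

$$
\xi_{ee'}=\rho_{e^-}\Big(1\{e'^+=e^+\}f_{e'^-}-\rho_{e^+}(f_{e'}-E_Pf_{e'})\Big).
$$

Since $|e'^+|\le|e^+|$, we have $E_P[\rho_{e^+}f_{e'}]=1\{e'^+=e^+\}f_{e'^-}$. Also $E_P\rho_{e^+}=0$. So $\xi_{ee'}$ is centered at $S(e^+)$. It depends only on $N(S(e))$.

**Step 2: the norm of $\Xi$.** Color the pairs $(e,e')$ with $C$ colors so that, within a color, $t(e)$ is a constant $t$ and the sets $N(S(e))$ are disjoint. Fix a color and condition on the variables of $V_{\le t}$ outside its sets $S(e^+)$. Its entries are then independent with mean zero.

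Use the orthonormal basis $1_c/\sqrt{|c|}$ of $\mathcal H$. A pair in $c\times c'$ contributes a matrix whose only nonzero entry is $\xi_{ee'}/\sqrt{|c||c'|}$.

We apply the matrix Bernstein inequality [18, Theorem 1.6]. It states that independent centered square matrices $A_j$ of size at most $K$, with $\|A_j\|_2\le a$, satisfy

$$\Pr\Big(\Big\|\sum_jA_j\Big\|_2\ge z\Big)\le2K\exp\Big(-\frac{z^2/2}{\nu+az/3}\Big),$$

where $\nu=\max(\|\sum EA_jA_j^\top\|_2,\|\sum EA_j^\top A_j\|_2)$. Here both variance matrices are diagonal, and class $c$ occurs in at most $C|c|$ pairs. Thus $a,\nu\le C/n$. Summing over colors gives $\|\Xi\|_2\le\zeta:=C_3\varepsilon$ with high probability, where $C_3\ge1$.

**Step 3: a constrained fixed point.** Put $\tau=C_2(C_1+3)\varepsilon$ and $\mathcal B=\{x\in\mathcal H:\|x\|_\infty\le\tau\}$. We seek $x\in\mathcal B$ with

$$x=\gamma+Ux+\Xi x+R(x), \tag{8}$$

where $R$ is the Taylor remainder of $\bar\Phi$ at $\theta^*$. On $\mathcal B$, the derivative of $R$ is local with entries at most $C\tau$. So $R$ is $C\tau$-Lipschitz in $\ell_2$, and $\|R(x)\|_\infty\le C\tau^2\le\varepsilon$.

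Let $\Pi$ clip coordinates to $[-\tau,\tau]$. Whenever $\|\Xi\|_2\le3\zeta$, the map

$$x\mapsto\Pi\big((I-U)^{-1}(\gamma+\Xi x+R(x))\big) \tag{9}$$

is a $\frac12$-contraction of $\mathcal B$ in $\ell_2$. Denote its fixed point by $x(X)$. It suffices to prove that $\|\Xi x(X)\|_\infty\le\varepsilon$ with high probability. Clipping is then inactive at the fixed point, and (8) holds.

**Step 4: stability.** The vector $x(X)$ depends on the same data as $\Xi$. We control this dependence by a stability argument in the spirit of [4].

Fix a true class $c$ with last tier $t$. The coordinates of (9) with last tier at most $t$ involve only such coordinates of $x$, and only $X_{V_{\le t}}$. By uniqueness of the fixed point, we may delete the later tiers when bounding $(\Xi x)_c$. So assume $t=T$.

Let $X,X'$ differ in at most $r$ variables. At most $C$ of the summands defining $\gamma,U,\Xi,R$ change, each by at most $C$. Averaging one such change over its class gives a vector of $\ell_2$ norm at most $C/\sqrt n$. We also have

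$$(I-U)^{-1}-(I-U')^{-1}=(I-U')^{-1}(U-U')(I-U)^{-1}.$$

The vector $\gamma+\Xi x+R(x)$ and its image under $(I-U)^{-1}$ are bounded by $C$ in $\ell_\infty$. Hence the map (9) changes by at most $C/\sqrt n$ in $\ell_2$, uniformly on $\mathcal B$.

If both fixed points are defined, they differ by at most twice this amount. Tied vectors satisfy $\|y\|_\infty\le\|y\|_2/\sqrt n$, so

$$\|x(X)-x(X')\|_\infty\le C/n.$$

Moreover, $\|\Xi\|_2$ changes by at most $C/n\le\zeta$.

Let $\varphi(s)=\min\{1,(2-s)_+\}$. Define $y(X)=\varphi(\|\Xi\|_2/\zeta)x(X)$, with $y=0$ when $\|\Xi\|_2>2\zeta$. If $y$ is nonzero at $X$ or $X'$, both fixed points are defined. Since $\tau/\zeta\le C$, every such pair $X,X'$ satisfies

$$\|y(X)-y(X')\|_\infty\le C/n.$$

Apply Lemma 5 to $F=(\Xi y)_c$, using the centered summands

$$|c|^{-1}\sum_{e'\sim e}\xi_{ee'}E_{S(e^+)}y_{e'},\qquad e\in c.$$

We may take $z_0=C/n$, $a_e=C\tau/|c|$ and $b_e=C/n$. A union bound over classes gives, with high probability,

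$$|(\Xi y)_c|\le C/n+C\sqrt\tau\,\varepsilon\le\varepsilon.$$

On the event of Step 2 we have $y=x$. So (8) holds, and $\theta^\circ=\theta^*+x$ is the required fixed point.

Finally, $\|J-U\|_2\le\zeta+C\tau\le C\varepsilon$. Together with $\|U\|_2\le C$ and $U^q=0$, this gives both bounds on $J$. ∎

### Proof of Lemma 3

We adapt the basic inequality for the lasso [3]. Write $\Psi=\Psi(\theta)$. We show by downward induction on $k$ that $\|(\tilde\theta-\theta^\circ)_{[k]}\|_2^2\le C\Psi$.

**The levels already fitted.** Put $F=\operatorname{trim}(\tilde\theta_{>k})$. If trimming removes a true term, then $d$ other terms outrank it at one of its variables. At least one of these is false. Each false term is used in this way at most $rd$ times, and removing a false term only reduces the error. The induction hypothesis therefore gives $\|F-\theta^\circ_{>k}\|_2^2\le C\Psi$. This difference has at most $2d$ nonzero entries at each variable, so

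$$Q(F-\theta^\circ_{>k})\le C\Psi. \tag{10}$$

**A comparison vector.** Let $B$ be the set of true terms with $|\theta_e-\theta^\circ_e|>\eta$, and let $B_j$ be its part at level $j$. Then $\eta^2|B|\le\Psi$.

On levels at most $k$, set $\theta'_e=\theta_e$ for true $e\notin B$, and $\theta'_e=\theta^\circ_e$ otherwise. Set $\theta'_{>k}=0$. By (2), $\theta'$ has width at most $\lambda+2d\eta\le2\lambda$, so it is feasible. Also $\|\theta'-\theta^\circ_{\le k}\|_2^2\le\Psi$. Put $u=\vartheta-\theta'$ and $Q=Q(u)$.

All parameter vectors below have width at most $(2q+2)\lambda$. Their single-variable conditional densities thus lie in $[1/C,C]$. By orthonormality, the conditional covariance of the features of a variable has eigenvalues in $[1/C,C]$. Consequently,

$$\mathcal L(\vartheta+F)-\mathcal L(\theta'+F)\ge\nabla\mathcal L(\theta'+F)\cdot u+Q/C.$$

The vector $\theta'+\theta^\circ_{>k}$ lies in $\mathcal H$ and is within $2\eta$ of $\theta^*$ in $\ell_\infty$. Each $h_a$ therefore differs by at most $C\eta$ between these two vectors. Since $\sum_a|h_a(u)|\le C\|u\|_1$, Lemma 1(i) gives

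$$|\nabla\mathcal L(\theta'+\theta^\circ_{>k})\cdot u|\le C_4\eta\|u\|_1.$$

By (10) and Cauchy–Schwarz, replacing $\theta^\circ_{>k}$ by $F$ changes the left side by at most $C\sqrt{\Psi Q}$.

**The basic inequality.** Enlarge $C_4\ge1$ to exceed the constant in Lemma 1(ii). Choose $\beta=32C_4$, and write $\omega_j=\eta\beta^j$. For real $s,z$,

$$|s|-|z-s|\le2\min(|z|,|s|)-|z|.$$

Apply this with $s=\theta_e-\theta'_e$ and $z=u_e$. Bound the minimum by $|u_e|$ on $B$ and by $|\theta_e|$ on false terms. It is zero on the remaining terms. Approximate optimality of $\vartheta$ yields

$$
Q/C+\tfrac12\sum_j\omega_j\|u_{[j]}\|_1\le2\sum_j\omega_j\|u_{B_j}\|_1+C\sqrt{\Psi Q}+C\Psi.
$$

Insert Lemma 1(ii). By the choice of $\beta$, the terms $\|u_{>j}\|_1$ contribute at most $\frac18\sum_j\omega_j\|u_{[j]}\|_1$. The terms $\varepsilon\|u\|_1$ contribute at most the same amount, since $\varepsilon$ is small. The rest contribute at most $C\sqrt{\Psi Q}+C\Psi$. Hence

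$$Q+\eta\|u\|_1\le C\Psi.$$

Lemma 1(iii) gives $\|u_{[k]}\|_2^2\le C\Psi$, and so $\|(\vartheta-\theta^\circ)_{[k]}\|_2^2\le C\Psi$.

Thresholding can increase the error only by dropping a true class. In that case $|\theta^\circ_c|\ge3\alpha/4$ and $|\vartheta_c|\le\alpha/2$, so the error grows by a factor of at most three. This completes the induction. ∎

### Proof of Lemma 4

Put $\Delta=\|\tilde\theta-\theta^\circ\|_2^2$, and let $x$ be the restriction of $\tilde\theta-\theta^\circ$ to true terms. Let $\theta^{(0)},\dots,\theta^{(q)}$ be the iterates of CORRECT. We compare them with $z^{(i)}=\theta^\circ+J^ix$, and write $D_i=\|\theta^{(i)}-z^{(i)}\|_1$.

For a kept false class, every point of $I_c$ has absolute value at most $2|\tilde\theta_c|\le4\tilde\theta_c^2/\alpha$. So false terms contribute at most $4\Delta/\alpha$ to each $D_i$. In particular, $D_0\le4\Delta/\alpha$.

By (4), (5) and $\bar\Phi(\theta^\circ)=\theta^\circ$,

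$$
\begin{aligned}
\|\bar\Phi(\theta^{(i)})-z^{(i+1)}\|_1
&\le\|\bar\Phi(\theta^{(i)})-\bar\Phi(z^{(i)})\|_1+\|\bar\Phi(z^{(i)})-z^{(i+1)}\|_1\\
&\le CD_i+C\|J^ix\|_2^2\le CD_i+C\Delta.
\end{aligned}
$$

Projection onto $I_c$ adds at most $\operatorname{dist}(z^{(i+1)}_c,I_c)$ to the error of each term in a true class $c$. Put $y=J^{i+1}x-x$, so that $\|y\|_2^2\le C\Delta$ and $y_c=z_c^{(i+1)}-\tilde\theta_c$.

If $c$ was kept, the distance is at most $2y_c^2/\alpha$. If it was dropped, then $|x_c|\ge\alpha/2$, and the distance is $|y_c|\le2|x_cy_c|/\alpha$. Summing over terms gives $D_{i+1}\le CD_i+C\Delta/\alpha$. Thus $D_q\le C\Delta/\alpha$.

Finally, $\min\{(s+z)^2,\eta^2\}\le2s^2+2\eta|z|$ for all real $s,z$. With Lemma 2 and (2), this gives

$$\Psi(\theta^{(q)})\le\eta^2+2\|J^qx\|_2^2+2\eta D_q\le\eta^2+C(\eta/\alpha)\Delta.\qquad∎$$

### Proof of Theorem 1

Take $\beta$ from Lemma 3. Choose $C_0\ge4d$ so large that, with $\eta=\alpha/C_0$, Lemmas 3 and 4 give

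$$\Psi(\mathrm{CORRECT}(\mathrm{PRUNE}(\theta)))\le\eta^2+\tfrac12\Psi(\theta).$$

The hypothesis says that $\varepsilon\le\alpha/\sqrt{C_*}$. For large $C_*$, the conclusions of Lemmas 1 and 2 and condition (2) therefore hold with probability at least $1-\delta$.

There are at most $d|V|$ true terms, so $\Psi(0)\le\eta^2(1+d|V|)$. After the prescribed rounds, $\Psi\le3\eta^2$. Lemma 3 then gives $\|\hat\theta-\theta^\circ\|_2\le C\eta$. Since this vector is tied,

$$\|\hat\theta-\theta^*\|_\infty\le C\eta/\sqrt n+C\varepsilon\le C\varepsilon.$$

For large $C_*$, this is at most $\sqrt{C_*}\,\varepsilon$ and is less than $\alpha/2$. A kept false class would have error above $\alpha/2$, and a dropped true class would have error at least $\alpha$. Neither can occur. ∎

### Proof of Corollaries 1.1 and 1.2

For Corollary 1.1, use $K\le(M|V|+1)^r$ and $\delta=1/|V|$.

For Corollary 1.2, let each class consist of the $n$ copies of a term across the blocks. Then $K\le(Mm+1)^r$, which gives the first claim.

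For fixed $m$ and finite alphabets, use complete orthonormal bases and $r=m$. Every positive distribution then has the form (1). Let $d\ge2$ bound the number of terms in a block, and take $\lambda=\log\log n$, $\alpha=n^{-1/4}$ and $\delta=1/n$. Now $C_*$ is polylogarithmic in $n$, so all hypotheses of Theorem 1 hold for large $n$. ∎

### Proof of Theorem 2

Take $nK$ disjoint pairs of $\pm1$ variables, divided into $K$ classes of $n$ pairs. Let $P_0$ be uniform. Let $P_c$ give coefficient $\alpha$ to class $c$ and zero to all other classes. Then

$$\mathrm{KL}(P_c\|P_0)=n(\alpha\tanh\alpha-\log\cosh\alpha)\le n\alpha^2/2.$$

For uniformly chosen $c$, the mutual information between $c$ and $X$ is therefore at most $n\alpha^2/2$. Fano's inequality gives the claim. ∎
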